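\documentclass[12pt,headings=big]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{coro}[theo]{Corollary}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{theomain}{Theorem}
\renewcommand{\thetheomain}{\Alph{theomain}}
\newtheorem{hypo}{Assumption}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\Lo}{\mathrm{L}_0}
\newcommand{\pr}{\operatorname{\mathbb{P}}}
\newcommand{\esp}{\operatorname{\mathbb{E}}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\var}{\operatorname{var}}

\title{Singular self-similar measures with all contraction ratios close to $1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
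\maketitle

\begin{abstract}
We study the Markov chains $X_n=\Lambda_n(X_{n-1}+D_n)$ driven by two independent i.i.d.\ sequences: slopes $\Lambda_n$ with finitely many values in $(0,1)$, and bounded, non-constant integer digits $D_n$. Their stationary laws are self-similar measures. For Bernoulli convolutions, which have a single slope, an old problem asks whether a slope close to $1$ forces absolute continuity. We show that with several slopes it does not. If the digits have a non-negative characteristic function (lazy signs, for instance) and some slope is drawn with an irrational probability, then the stationary law has dimension less than $1$ for a dense set of rational slopes, and is singular for Baire-generic slopes.

We also show, without these two restrictions, that the Frostman exponent and the rate of convergence for observables of bounded variation are optimal up to an error exponentially small in $1/(1-\lambda_{\min})$, where $\lambda_{\min}$ is the smallest slope.
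\end{abstract}

Fix \emph{slopes} $\lambda=(\lambda_1,\dots,\lambda_k)\in(0,1)^k$, positive \emph{weights} $p=(p_1,\dots,p_k)$ of sum $1$, and a bounded, non-constant, integer-valued random variable $D$, the \emph{digit}. Let $(\Lambda_n)_{n\ge1}$ be i.i.d.\ with law $\sum_i p_i\delta_{\lambda_i}$, and let $(D_n)_{n\ge1}$ be i.i.d.\ copies of $D$, independent of the $\Lambda_n$. We consider the Markov chain
\[X_n=T_n(X_{n-1}),\qquad T_n(x)=\Lambda_n(x+D_n).\]
Its stationary measure $\nu=\nu_{\lambda,p}$ is a self-similar measure for the maps $x\mapsto\lambda_i(x+d)$, where $d$ ranges over the values of $D$. It is the law of
\[Y=\sum_{n\ge1}R_nD_n,\qquad R_n=\Lambda_1\cdots\Lambda_n .\]
We write $I$ for a compact interval that all these maps send into itself, $\Lo f(x)=\esp f(T_1(x))$ for the averaging operator, $\var(f)$ for the total variation of $f$ on $I$, and $\phi(t)=\esp e^{2\pi itD}$.

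When $k=1$ and $D$ is a fair sign, $\nu$ is the Bernoulli convolution $\beta_\lambda$. Kloeckner \cite{Klo} used the chain to integrate discontinuous observables against $\beta_\lambda$, by proving a spectral gap in bounded variation. His estimate of the gap decays exponentially in $1/(1-\lambda)$. As we shall see, the true gap is governed by the regularity of the stationary measure. The central question in this regime goes back to Erd\H{o}s \cite{Erd39,Erd40}: \emph{is the stationary measure absolutely continuous as soon as the contraction is weak enough?} For $\beta_\lambda$ this is, to our knowledge, still open. We show that the answer is negative for suitable chains with several slopes.

\begin{hypo}\label{hypo:pos}
The characteristic function $\phi$ is real and non-negative.
\end{hypo}

This holds for the lazy sign, equal to $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. More generally it holds for every symmetric digit with $\pr[D=0]\ge\frac12$, and for the difference of two independent copies of any digit.

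\begin{hypo}\label{hypo:int}
There are multiplicatively independent integers $\gamma_1,\gamma_2\ge2$ such that, writing $\Theta(z)=\gamma_1^{z_1}\gamma_2^{z_2}$:
\begin{enumerate}
\item $1/\lambda_i=\Theta(a_i)$ for some $a_1,\dots,a_k\in\Z^2$,
\item both coordinates of $v:=\sum_ip_ia_i$ are positive,
\item $\phi(\Theta(z))\neq0$ for all $z\in\Z^2$.
\end{enumerate}
\end{hypo}

The first two conditions say that $1/\Lambda_n$ is an integer \emph{on average}. Almost surely $1/R_n$ is an integer for all large $n$, although no $1/\lambda_i$ needs to be one.

\begin{theomain}\label{theo:drop}
Under Assumptions \ref{hypo:pos} and \ref{hypo:int}, $\nu$ gives full mass to a set of Hausdorff dimension less than $1$.
\end{theomain}

For example, let $D$ equal $-1,0,1$ with probabilities $\frac16,\frac23,\frac16$, so that $\phi>0$. Then Theorem \ref{theo:drop} applies, with $\gamma_1=2$ and $\gamma_2=3$, to
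\begin{align*}
\lambda&=\Big(\frac89,\frac{243}{256}\Big), & \frac57&<p_1<\frac8{11},\\
\lambda&=\Big(\frac{2^{19}}{3^{12}},\frac{3^{41}}{2^{65}}\Big)\simeq(0.987,\,0.989), & \frac{41}{53}&<p_1<\frac{65}{84}.
\end{align*}
Pisot numbers, which give the classical singular examples, form a closed set that stays away from $1$. The present examples can be found in every open set of slopes.

\begin{theomain}\label{theo:generic}
Fix a digit satisfying Assumption \ref{hypo:pos}, an integer $k\ge2$, and weights $p_1,\dots,p_k$ which are not all rational.
\begin{enumerate}
\item For a dense set of $\lambda\in(0,1)^k$, all with rational coordinates, $\nu_{\lambda,p}$ gives full mass to a set of Hausdorff dimension less than $1$.
\item The set of $\lambda$ for which $\nu_{\lambda,p}$ is singular is a dense $G_\delta$ subset of $(0,1)^k$.
\end{enumerate}
\end{theomain}

In particular there are singular self-similar measures whose digits and weights are fixed and whose contraction ratios all tend to $1$. We know of no earlier example. Theorem \ref{theo:generic} covers neither fair signs nor a single slope, so it does not settle the problem for $\beta_\lambda$ itself.

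Our last result shows that the loss of regularity is always very small. It needs neither of the two assumptions, and it does apply to $\beta_\lambda$.

\begin{theomain}\label{theo:gap}
There is a number $\kappa\in(0,1)$ depending only on the law of $D$, equal to $\cos(\pi/16)$ for a fair sign, with the following property. Let $\ell\ge1$ be an integer such that $\lambda_i^\ell\ge\frac12$ for all $i$, and let $s=1-\log_2(1+\kappa^\ell)$. Then for every interval $J$, every $f$ of bounded variation on $I$ and every $n\ge1$,
\[\nu(J)\le5\lvert J\rvert^s\qquad\mbox{and}\qquad
\var(\Lo^nf)\le5\lvert I\rvert^s\Big(\sum_ip_i\lambda_i^s\Big)^n\var(f).\]
\end{theomain}

Neither inequality can hold with an exponent $s>1$; for the second, take $f(x)=x$. By Theorem \ref{theo:generic} and Corollary \ref{coro:rate}, neither holds in general with $s=1$, however large $\ell$ and the front constants are.

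The proofs are elementary. Earlier work is discussed next to the result it concerns.

\section{Preliminary lemmas}

We will show that a certain trigonometric sum is large at a $\nu$-typical point and small at a Lebesgue-typical point. The second half relies on two estimates. The first is a version of the classical Riesz product argument \cite{Zyg}.

\begin{lemm}\label{lemm:Riesz}
Let $\mathcal F$ be a set of positive integers which meets at most $N_1$ of the intervals $[3^i,3^{i+1})$, and has at most $N_2$ elements in each of them. Let $S(x)=\sum_{\xi\in\mathcal F}\cos(2\pi\xi x)$. Then for all $u\in\R$,
\[\int_0^1S^2\dd x\le\frac{N_1N_2}2\qquad\mbox{and}\qquad\int_0^1e^{uS}\dd x\le\exp(2N_1N_2^2u^2).\]
\end{lemm}

\begin{proof}
The first bound follows from orthogonality. For the second, split $\mathcal F$ into $2N_2$ classes, some possibly empty, so that each class takes at most one element from each interval and only uses indices $i$ of one parity. A class $\mathcal C$ has at most $N_1$ elements, and the ratio of two consecutive ones exceeds $3$. Hence no non-empty signed sum of distinct elements of $\mathcal C$ vanishes.

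Let $S_{\mathcal C}$ be the part of $S$ indexed by $\mathcal C$. Since $e^{ry}\le\cosh r+y\sinh r$ for $\lvert y\rvert\le1$,
\[\int_0^1e^{rS_{\mathcal C}}\dd x\le\int_0^1\prod_{\xi\in\mathcal C}\big(\cosh r+\cos(2\pi\xi x)\sinh r\big)\dd x=(\cosh r)^{\#\mathcal C}\le e^{N_1r^2/2}.\]
By convexity $e^{uS}\le\frac1{2N_2}\sum_{\mathcal C}e^{2N_2uS_{\mathcal C}}$, and we conclude with $r=2N_2u$.
\end{proof}

The second estimate says that well separated dilates of a periodic function are nearly independent.

\begin{lemm}\label{lemm:decoupling}
Let $h:\R\to\R$ be $1$-periodic and $H$-Lipschitz, with $H\ge1$. Let $\xi_0=1$ and $\xi_{b+1}\ge2H\xi_b$ for $0\le b<n$. Then $h_n(x):=\sum_{b<n}h(\xi_bx)$ is $\xi_n$-Lipschitz and
\[\int_\R e^{h_n(x)-\lvert x\rvert}\dd x\le2\Big(e^2\int_0^1e^h\dd x\Big)^n.\]
\end{lemm}

\begin{proof}
We have $h_0=0$, and $\Lip(h_b)\le H\sum_{j<b}\xi_j\le2H\xi_{b-1}\le\xi_b$ for $1\le b\le n$. On an interval $U$ of length $1/\xi_b\le1$, the function $h_b(x)-\lvert x\rvert$ therefore varies by at most $2$, while $h(\xi_bx)$ runs through exactly one period. For $b<n$ this gives
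\[\int_Ue^{h_{b+1}(x)-\lvert x\rvert}\dd x\le e^2\Big(\int_0^1e^h\dd x\Big)\int_Ue^{h_b(x)-\lvert x\rvert}\dd x.\]
Tile $\R$ by such intervals and use induction on $b$.
\end{proof}

\section{Inverse slopes that are integers on average}

In this section Assumptions \ref{hypo:pos} and \ref{hypo:int} are in force. Define $A_n\in\Z^2$ by $\Theta(A_n)=1/\Lambda_n$, and extend $(A_n)$ to an i.i.d.\ sequence indexed by $\Z$, independent of the digits. Let $Z=(Z_n)_{n\in\Z}$ be the random walk with $Z_0=0$ and $Z_n-Z_{n-1}=A_n$. Then $R_n=\Theta(-Z_n)$ for $n\ge1$. Since $\Theta(Z_n)$ is strictly increasing, the walk never visits a site twice. We set
\[\chi=v_1\log\gamma_1+v_2\log\gamma_2>0,\qquad\sigma^2=\esp\lVert A_1-v\rVert_2^2 .\]

The idea is that $Y$ resonates with the frequency $\Theta(z)$ whenever the walk visits $z$. We cannot afford to record the trajectory exactly, as this would cost too much entropy. So we sum over all the sites of a tube that is likely to contain most of it. A tube of length $w^2$ needs a width of order $w$. The resonance then contributes about $w^2$, whereas the fluctuations at a Lebesgue-random point are of order $w^{3/2}$.

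\subsection{A test function}

By Assumption \ref{hypo:pos}, for all $\xi\in\R$,
\begin{equation}\label{eq:Phi}
\Phi(\xi):=\esp\big[\cos(2\pi\xi Y)\mid Z\big]=\prod_{n\ge1}\phi(R_n\xi)\ge0 .
\end{equation}
For $j\in\Z$, let $\Pi_j=\prod_{n\in\Z}\phi\big(\Theta(Z_j-Z_n)\big)\in[0,1]$. These variables all have the same law, and since $0\le\phi\le1$,
\begin{equation}\label{eq:Pi}
\Phi(\Theta(Z_j))\ge\Pi_j .
\end{equation}

\begin{lemm}\label{lemm:resonance}
The number $c:=\esp\Pi_0$ is positive.
\end{lemm}

\begin{proof}
By the law of large numbers, $-Z_n/\lvert n\rvert\to v$ almost surely as $n\to-\infty$. Both coordinates of $v$ are positive, so $\Theta(-Z_n)$ is an integer for all but finitely many $n\le0$, and the corresponding factors of $\Pi_0$ equal $1$. For $n\ge1$ we have $1-\phi(R_n)=O(R_n)$, which is summable. No factor vanishes, by the third condition in Assumption \ref{hypo:int}. Thus $\Pi_0>0$ almost surely.
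\end{proof}

Fix $K\ge2$ such that $2\sigma^2/(K-1)^2\le c/2$, and an integer $L$ such that $L\log(1/\lambda_i)\ge3\chi$ for all $i$. Given a large integer $w$, define the tube
\[B=\big\{z\in\Z^2 : \lVert z-jv\rVert_\infty\le Kw\mbox{ for some integer }j\in(w^2,2w^2]\big\}\]
and the test function
\[\psi(x)=\frac1{w^2}\sum_{z\in B}\cos\big(2\pi\Theta(z)x\big).\]
Until $w$ is fixed in the next subsection, the constants in $O(\cdot)$ do not depend on it.

\begin{lemm}\label{lemm:null}
For $w$ large, $\psi$ is $1$-periodic and $\Lip(\psi)\le\exp(2\chi w^2+O(w))$. Moreover, for each fixed $t>0$,
\[\int_0^1e^{t\psi}\dd x\longrightarrow1\qquad\mbox{as }w\to\infty .\]
\end{lemm}

\begin{proof}
For $w$ large, the points of $B$ have positive coordinates. The numbers $\Theta(z)$, $z\in B$, are then positive integers, and they are distinct by multiplicative independence. If $\lVert z-jv\rVert_\infty\le Kw$, then
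\begin{equation}\label{eq:size}
\log\Theta(z)=j\chi+O(w).
\end{equation}
So $\Theta(B)$ meets $O(w^2)$ of the intervals $[3^i,3^{i+1})$. If $\Theta(z)$ lies in a given one, \eqref{eq:size} determines $j$, hence $z_1$, up to $O(w)$. For each $z_1$ there are at most two possible values of $z_2$, because $\gamma_2\ge2$. Lemma \ref{lemm:Riesz} thus applies with $N_1=O(w^2)$ and $N_2=O(w)$. In particular $\#B=O(w^3)$, which together with \eqref{eq:size} gives the Lipschitz bound. The lemma also gives
\[\int_0^1\psi^2\dd x=O(1/w)\qquad\mbox{and}\qquad\int_0^1e^{2t\psi}\dd x\le e^{O(t^2)}.\]
Hence $e^{t\psi}$ tends to $1$ in measure and stays bounded in $L^2([0,1])$, so it tends to $1$ in $L^1([0,1])$.
\end{proof}

We now cut time into blocks of length $m=Lw^2$, and record the position of the walk at the start of each block with precision $w$ only. For $b\ge0$ let
\[y_b=w\lfloor Z_{bm}/w\rfloor\in w\Z^2,\qquad\Delta_b=\frac{y_{b+1}-y_b-mv}w,\]
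where the integer part is taken in each coordinate. Note that $y_0=0$.

\begin{lemm}\label{lemm:planted}
Let $C_1=2+\sigma\sqrt{2L}$. For all $w\ge1$ and $b\ge0$,
\[\esp\psi\big(\Theta(y_b)Y\big)\ge\frac c2\qquad\mbox{and}\qquad\esp\lVert\Delta_b\rVert_1\le C_1 .\]
\end{lemm}

\begin{proof}
For $w^2<j\le2w^2$, let $\mathcal G_j$ be the event $\lVert Z_{bm+j}-Z_{bm}-jv\rVert_\infty\le(K-1)w$. By Chebyshev's inequality it fails with probability at most $2\sigma^2/(K-1)^2\le c/2$. When it holds, $Z_{bm+j}\in y_b+B$.

Since $y_b$ is a function of $Z$,
\[\esp\big[\psi(\Theta(y_b)Y)\mid Z\big]=\frac1{w^2}\sum_{z\in B}\Phi\big(\Theta(y_b+z)\big)\ge\frac1{w^2}\sum_{w^2<j\le2w^2}\Pi_{bm+j}\one_{\mathcal G_j}.\]
Here we used \eqref{eq:Pi} at the sites $Z_{bm+j}$, which are distinct, and \eqref{eq:Phi} to discard the other sites. As $\Pi_{bm+j}\le1$, each term of the last sum has expectation at least $c-c/2$. This proves the first bound.

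For the second, $\lVert\Delta_b\rVert_1\le2+\lVert Z_{(b+1)m}-Z_{bm}-mv\rVert_1/w$, and the last norm has expectation at most $\sigma\sqrt{2m}$.
\end{proof}

\subsection{Dimension drop}

Neither $c$ nor $C_1$ depends on $w$. We may therefore amplify $\psi$ until its mean exceeds the cost of recording the $y_b$, and choose $w$ afterwards.

\begin{proof}[Proof of Theorem \ref{theo:drop}]
Let $t=2(8+C_1)/c$. By the choice of $L$, every possible trajectory of the walk satisfies
\[\log\Theta(y_{b+1})-\log\Theta(y_b)\ge3\chi w^2-O(w).\]
By Lemma \ref{lemm:null} we can fix $w$ so large that $\int_0^1e^{t\psi}\dd x\le2$ and that, for every possible trajectory,
\[\Theta(y_{b+1})\ge2H\Theta(y_b),\qquad\mbox{where }H=\max(1,\Lip(t\psi)).\]
The steps of the walk are bounded, so there is also a constant $C_2>1$, depending on $w$, such that always $\Theta(y_n)\le e^{C_2n}$.

Let $\mathcal Y_n$ be the finite set of possible values of $\mathbf y=(y_0,\dots,y_n)$. For $\mathbf y\in\mathcal Y_n$, with its increments $\Delta_b$, put
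\[U_{\mathbf y}(x)=\sum_{b<n}\Big(t\psi\big(\Theta(y_b)x\big)-\lVert\Delta_b\rVert_1\Big),\]
and define
\[F_n=\sum_{\mathbf y\in\mathcal Y_n}e^{U_{\mathbf y}},\qquad E_n=\{x\in I:F_n(x)\ge e^{7n}\}.\]

\emph{The set $E_n$ is small.} A sequence $\mathbf y$ is determined by its increments, and these lie in a fixed translate of $\Z^2$. The sum of $e^{-\lVert\Delta\rVert_1}$ over such a translate is at most $(2/(1-e^{-1}))^2<11$. Applying Lemma \ref{lemm:decoupling} to each $\mathbf y$, with $h=t\psi$ and $\xi_b=\Theta(y_b)$, we obtain
\begin{equation}\label{eq:integral}
\int_\R F_n(x)e^{-\lvert x\rvert}\dd x\le2(22e^2)^n\le2e^{6n}.
\end{equation}
By the same lemma each $U_{\mathbf y}$ is $e^{C_2n}$-Lipschitz, hence so is $\log F_n$.

Tile $\R$ by intervals of length $r_n=e^{-C_2n}$. On a tile which meets $E_n$ we have $F_n\ge e^{7n-1}$, and $e^{-\lvert x\rvert}$ is bounded below in terms of $I$. By \eqref{eq:integral} the number of such tiles is $N_n=O(e^{(C_2-1)n})$. Thus $\sum_nN_nr_n^\alpha<\infty$ for all $\alpha>1-1/C_2$, and the Borel set $E=\limsup E_n$ has Hausdorff dimension at most $1-1/C_2$.

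\emph{The set $E_n$ carries mass.} Let $U=U_{\mathbf y}(Y)$, where $\mathbf y$ is the sequence produced by the walk itself. Then $F_n(Y)\ge e^U$ and $U\le nt\lVert\psi\rVert_\infty$. By Lemma \ref{lemm:planted},
\[8n=n\Big(\frac{tc}2-C_1\Big)\le\esp U\le7n+nt\lVert\psi\rVert_\infty\pr[U\ge7n].\]
Since $Y\in I$, this shows that $\nu(E_n)\ge1/(t\lVert\psi\rVert_\infty)$ for all $n\ge1$. Therefore $\nu(E)>0$.

\emph{Conclusion.} Let $\Gamma$ be the countable group generated by the maps $x\mapsto\lambda_i(x+d)$. The set $\Gamma E$ has the same dimension as $E$. For every $n$ we have $Y=T_1\circ\dots\circ T_n(Y^{(n)})$, where $Y^{(n)}$ depends only on $(\Lambda_j,D_j)_{j>n}$. So $\{Y\in\Gamma E\}$ is a tail event of positive probability, and Kolmogorov's zero-one law gives $\nu(\Gamma E)=1$.
\end{proof}

For a single slope whose inverse is a Pisot number in $(1,2)$, Erd\H{o}s \cite{Erd39} proved that $\beta_\lambda$ is singular by showing that its Fourier transform does not tend to $0$. The dimension drop goes back to Garsia \cite{Gar}. Lemma \ref{lemm:resonance} is the analogue of Erd\H{o}s's computation, but his conclusion is not available here: as soon as two slopes are multiplicatively independent, the Fourier transform of $\nu$ does tend to $0$ (Li and Sahlsten \cite{LS}).

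The averaged valuations in Assumption \ref{hypo:int} play the role of the $p$-adic drifts in Brofferio's description of the Poisson boundary of random rational affine maps \cite{Bro}. The combination of a tube statistic with coarse graining is borrowed from the theory of directed polymers in dimension $1+1$. It follows Lacoin's proof \cite{Lac} of the theorem of Comets and Vargas \cite{CV} that any amount of disorder lowers the free energy. Here the numbers $\Theta(z)x$ modulo $1$ play the part of the environment, and Lemmas \ref{lemm:Riesz} and \ref{lemm:decoupling} replace its independence.

\section{Generic slopes}

The second condition in Assumption \ref{hypo:int} is very restrictive when the slopes are close to $1$. We meet it by letting $\gamma_1$ and $\gamma_2$ be large and close to each other.

\begin{prop}\label{prop:dense}
If the weights are not all rational, the slopes satisfying Assumption \ref{hypo:int} are dense in $(0,1)^k$.
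\end{prop}

\begin{proof}
The trigonometric polynomial $\phi$ has finitely many zeros modulo $1$. Let $Q\ge1$ be a common denominator of its rational zeros. If $\gamma_1$ and $\gamma_2$ are coprime to $Q$, a zero of the form $\Theta(z)$ would be an integer, whereas $\phi=1$ on $\Z$. The third condition of Assumption \ref{hypo:int} then holds.

Let $u\in(0,\infty)^k$ be the vector that we want $(\log(1/\lambda_i))_i$ to approximate. Write $\one=(1,\dots,1)$, and assume that $p_1$ is irrational. By Dirichlet's theorem there are arbitrarily large integers $q$, and integers $0\le r\le q$, such that $\delta:=\lvert qp_1-r\rvert<1/q$. The number $\delta$ is irrational. With the appropriate sign, the vector $g=\pm\big((q,0,\dots,0)-r\one\big)\in\Z^k$ satisfies
\[\langle p,g\rangle=\delta,\qquad\lVert g\rVert_\infty\le q<1/\delta .\]
Let $N=\exp(\langle p,u\rangle/\delta)$. Choose an integer $\gamma_2\in[N,N+Q]$ congruent to $1$ modulo $Q$, and let $\gamma_1=\gamma_2+Q$. These two integers are coprime to $Q$ and to each other; in particular they are multiplicatively independent. The number $\eta=\log(\gamma_1/\gamma_2)$ is at most $Q/N$, and is equivalent to $Q/N$ as $q\to\infty$.

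Put $x=(u-g\log\gamma_2)/\eta\in\R^k$. For $q$ large,
\[\lvert\langle p,x\rangle\rvert=\frac{\delta\log(\gamma_2/N)}\eta\le\frac{\delta Q}{N\eta}\le1 .\]
Since $1\notin\delta\Z$, one of the two integer vectors $\lfloor x\rfloor$ and $\lfloor x\rfloor+\one$, call it $x'$, satisfies $\langle p,x'\rangle\notin\delta\Z$. We have $\lVert x'-x\rVert_\infty\le1$, so the integer $\tau=\lfloor\langle p,x'\rangle/\delta\rfloor$ satisfies $\lvert\tau\rvert\le3/\delta$. Set
\[\alpha=x'-\tau g,\qquad\alpha'=g-\alpha .\]
Then $\langle p,\alpha\rangle$ and $\langle p,\alpha'\rangle$ both lie in $(0,\delta)$, so the vectors $a_i=(\alpha_i,\alpha_i')$ satisfy the second condition. Finally
\[\big(\log\Theta(a_i)\big)_i=\eta\alpha+g\log\gamma_2=u+\eta(\alpha-x),\]
and $\eta\lVert\alpha-x\rVert_\infty\le Qe^{-\langle p,u\rangle/\delta}(1+3/\delta^2)$ tends to $0$ as $q\to\infty$. For $q$ large the slopes $\lambda_i=1/\Theta(a_i)$ thus belong to $(0,1)$, and they converge to $e^{-u_i}$.
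\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:generic}]
The first statement follows from Proposition \ref{prop:dense} and Theorem \ref{theo:drop}. For the second, it remains to see that singularity is a $G_\delta$ condition, which is standard (compare \cite{PSS}). The map $\lambda\mapsto\nu_{\lambda,p}$ is weakly continuous, as one sees by using the same random indices and digits for all $\lambda$. Hence $\lambda\mapsto\nu_{\lambda,p}(V)$ is lower semi-continuous for each open set $V\subset\R$. The set of singular parameters is
\[\bigcap_{n\ge1}\ \bigcup_{V}\ \big\{\lambda:\nu_{\lambda,p}(V)>1-1/n\big\},\]
where $V$ ranges over the open sets of Lebesgue measure less than $1/n$.
\end{proof}

For digits that do not satisfy Assumption \ref{hypo:pos}, we still get a statement conditional on the slopes.

\begin{coro}
Let $D$ be any digit, for instance a fair sign, and assume that the weights are not all rational. For $\lambda$ in a dense $G_\delta$ subset of $(0,1)^k$, the conditional law of $Y$ given $(\Lambda_n)_{n\ge1}$ is almost surely singular.
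\end{coro}

\begin{proof}
Let $Y'$ be built from the same slopes as $Y$ and from independent digits. Then $Y-Y'$ corresponds to a digit with characteristic function $\lvert\phi\rvert^2$. By Theorem \ref{theo:generic}, for $\lambda$ in a dense $G_\delta$ set there is a Lebesgue-null set $E$ with $Y-Y'\in E$ almost surely. Given the slopes, $Y$ and $Y'$ are independent, so the conditional law of $Y$ is carried by a translate of $E$.
\end{proof}

Some condition on the weights is needed in Proposition \ref{prop:dense}. If they are rational with common denominator $q$, Assumption \ref{hypo:int} forces $\prod_i\lambda_i^{-qp_i}=\Theta(qv)\ge6$, so the slopes cannot all tend to $1$. On the other hand, Assumption \ref{hypo:int} is an open condition on $p$. There are therefore examples with rational weights arbitrarily close to $(\frac12,\frac12)$ and rational slopes arbitrarily close to $(1,1)$.

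Let us compare with earlier results. For one slope, $\beta_\lambda$ has an $L^2$ density for almost all $\lambda\in(\frac12,1)$ (Solomyak \cite{Sol}), and the singular parameters in this interval form a set of dimension $0$ (Shmerkin \cite{Shm}). With lazy signs and all slopes equal, our measure is a rescaling of $\beta_\lambda*\beta_\lambda$. It thus has a continuous density at almost every point of the diagonal of $(\frac12,1)^k$. Varj\'u \cite{Var} proved that $\beta_\lambda$ is absolutely continuous for algebraic $\lambda$ close enough to $1$ in terms of their Mahler measure, and the recent preprints \cite{KK26,Rat,Alg} go further for rational and algebraic parameters. The preprint \cite{OAI} gives an arithmetic criterion for singularity, and singular examples beyond the Pisot case. These are the inverses of the quartic Salem numbers in $(1,2)$ and of one further algebraic number, so they too stay away from $1$.

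For several slopes, Saglietti, Shmerkin and Solomyak \cite{SSS} proved absolute continuity for almost all contraction ratios with similarity dimension above $1$, when each map has its own ratio. Kittle and Kogler \cite{KK24} gave explicit absolutely continuous examples with ratios close to $1$. Their criterion requires the entropy of the random walk on the affine group to be much larger than its Lyapunov exponent. Theorem \ref{theo:generic} shows that such a hypothesis cannot be replaced by closeness of the ratios to $1$, even for rational ratios and fixed weights. Baire-generic singularity was found by Nazarov, Peres and Shmerkin \cite{NPS} and by Simon and V\'ag\'o \cite{SV}, in families where the contraction ratios are fixed and a direction of projection varies. In Theorem \ref{theo:generic} the ratios themselves vary.

\section{Frostman exponent and spectral gap in bounded variation}

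We now drop Assumptions \ref{hypo:pos} and \ref{hypo:int}. Write $D=d_0+d_1D'$, where $d_0$ is a value of $D$ and $d_1\ge1$ is the greatest common divisor of the differences between its values. Let $\phi_*(t)=\lvert\esp e^{2\pi itD'}\rvert$. This function is continuous, $1$-periodic, and equal to $1$ only on $\Z$. Hence
\[\kappa:=\max\Big\{\sqrt{\phi_*(t)\phi_*(t')} : \tfrac18\le\lvert t-t'\rvert\le\tfrac12\Big\}\in(0,1).\]
For a fair sign $\phi_*(t)=\lvert\cos\pi t\rvert$, and the product-to-sum formula gives $\kappa^2=\frac12(1+\cos\frac\pi8)=\cos^2\frac\pi{16}$.

\begin{lemm}\label{lemm:Frostman}
Let $\ell$ and $s$ be as in Theorem \ref{theo:gap}. For every realization of the slopes and every interval $J$,
\[\pr\big[Y\in J\mid(\Lambda_n)_{n\ge1}\big]\le5\big(\lvert J\rvert/4\big)^s .\]
\end{lemm}

\begin{proof}
Fix the slopes. Then $Y$ is the image of $Y_*=\sum_nR_nD'_n$ under an affine map of ratio $d_1\ge1$, so it is enough to treat $Y_*$. The modulus of its characteristic function is
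\[\Psi(\xi)=\prod_{j\ge0}\phi_j(2^{-j}\xi),\qquad\phi_j(t)=\prod_{n\,:\,2^{-j-1}\le R_n<2^{-j}}\phi_*(2^jR_nt).\]
Since $\lambda_i^\ell\ge\frac12$, each $\phi_j$ has at least $\ell$ factors. The multipliers $2^jR_n$ lie in $[\frac12,1)$, so
\begin{equation}\label{eq:exclusion}
\phi_j(t)\phi_j(t')\le\kappa^{2\ell}\qquad\mbox{whenever }\tfrac14\le\lvert t-t'\rvert\le\tfrac12 .
\end{equation}
Let $M_n$ be the supremum of $\int_U\prod_{j<n}\phi_j(2^{-j}\xi)\dd\xi$ over all intervals $U$ of length $2^{n-2}$. We have $M_0=\frac14$.

Now let $U$ have length $2^{n-1}$. By \eqref{eq:exclusion}, the points $\xi\in U$ where $\phi_n(2^{-n}\xi)>\kappa^\ell$ lie in a single interval $U'$ of length $2^{n-2}$. On $U$ we thus have $\phi_n(2^{-n}\xi)\le\kappa^\ell+(1-\kappa^\ell)\one_{U'}(\xi)$, which gives
\[M_{n+1}\le2\kappa^\ell M_n+(1-\kappa^\ell)M_n=2^{1-s}M_n .\]
With $T=2^{n-3}$, it follows that $\int_{-T}^T\Psi\dd\xi\le\frac14\,2^{n(1-s)}$.

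The function
\[\Big(\frac{\sin\pi Tx}{\pi Tx}\Big)^2=\frac1T\int_{-T}^T\Big(1-\frac{\lvert\xi\rvert}T\Big)e^{2\pi i\xi x}\dd\xi\]
is non-negative, and at least $4/\pi^2$ for $\lvert x\rvert\le1/(2T)$. So $Y_*$ falls in a given interval of length $1/T=2^{3-n}$ with probability at most
\[\frac{\pi^2}{4T}\int_{-T}^T\Psi\dd\xi\le\frac{\pi^2}2\,2^{-ns}.\]
If $0<\lvert J\rvert\le8$, we conclude by taking $n\ge0$ such that $2^{2-n}<\lvert J\rvert\le2^{3-n}$. The case $\lvert J\rvert=0$ follows in the limit, and the bound is trivial for $\lvert J\rvert>8$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:gap}]
The bound on $\nu(J)$ follows by averaging Lemma \ref{lemm:Frostman} over the slopes.

Let $G_n=T_1\circ\dots\circ T_n$. This increasing affine map has the same law as $T_n\circ\dots\circ T_1$, so $\Lo^nf=\esp[f\circ G_n]$. Consider the non-decreasing function which maps $x\in\R$ to the variation of $f$ on $I\cap(-\infty,x]$, and let $\mu_f$ be its Stieltjes measure. It has mass $\var(f)$, and the variation of $f$ on a closed subinterval of $I$ is at most the $\mu_f$-measure of that subinterval. Therefore
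\[\var(\Lo^nf)\le\esp\var(f\circ G_n)\le\esp\mu_f(G_nI)=\int\pr[x\in G_nI]\dd\mu_f(x).\]
The interval $G_nI$ contains $Y$ and has length $R_n\lvert I\rvert$. So $x\in G_nI$ implies $\lvert Y-x\rvert\le R_n\lvert I\rvert$, and Lemma \ref{lemm:Frostman} yields
\[\pr[x\in G_nI]\le5\lvert I\rvert^s\esp R_n^s=5\lvert I\rvert^s\Big(\sum_ip_i\lambda_i^s\Big)^n.\qedhere\]
\end{proof}

Let $\rho_n=\sup\{\var(\Lo^nf):\var(f)\le1\}$ and $\rho=\lim\rho_n^{1/n}$. Then $1-\rho$ is the spectral gap of $\Lo$ on functions of bounded variation. On Lipschitz functions the corresponding rate is exactly $\bar\lambda:=\sum_ip_i\lambda_i$. Discontinuous observables can be strictly slower, but only barely.

\begin{coro}\label{coro:rate}
With $\ell$ and $s$ as in Theorem \ref{theo:gap}, we have $\bar\lambda\le\rho\le\sum_ip_i\lambda_i^s$. If $k\ge2$ and the digit satisfies Assumption \ref{hypo:pos}, then $\rho>\bar\lambda$ for a dense set of pairs $(\lambda,p)$.
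\end{coro}

\begin{proof}
The lower bound holds for all slopes, by taking $f(x)=x$, and the upper bound is Theorem \ref{theo:gap}.

Define new weights $\tilde p_i=p_i\lambda_i/\bar\lambda$. The map $(\lambda,p)\mapsto(\lambda,\tilde p)$ is a homeomorphism of the parameter space. By Theorem \ref{theo:generic}, for a dense set of pairs $(\lambda,p)$ the measure $\tilde\nu=\nu_{\lambda,\tilde p}$ is carried by a set of dimension less than $1$. Take such a pair, and suppose that $\rho=\bar\lambda$.

Write $I=[x_-,x_+]$, and let $W$ be uniform on $I$ and independent of everything else. Let $h_n$ be the density of $G_n(W)$ when the slopes are drawn with the weights $\tilde p$. The law of the first $n$ steps under $\tilde p$ has density $R_n/\bar\lambda^n$ with respect to their law under $p$, so
\[\bar\lambda^n\lvert I\rvert\,h_n(x)=\pr\big[G_n(x_-)\le x<G_n(x_+)\big]=\var\big(\Lo^n\one_{(x,\infty)}\big)\le\rho_n .\]
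Hence $\lVert h_n\rVert_\infty\le e^{o(n)}$. Let $r_n=\lvert I\rvert(\max_i\lambda_i)^n$. Since $\lvert Y-G_n(W)\rvert\le r_n$, every interval of length $r_n$ has $\tilde\nu$-measure at most $3r_ne^{o(n)}$. Thus $\tilde\nu(J)=O(\lvert J\rvert^\alpha)$ for every $\alpha<1$. But then $\tilde\nu$ vanishes on all sets of dimension less than $1$, a contradiction.
\end{proof}

For the Bernoulli convolution with $\lambda\in[\frac12,1)$, we obtain
\[\lambda\le\rho\le\lambda^s,\qquad 1-s\le\tfrac32\cos(\pi/16)^{\lfloor\log2/\log(1/\lambda)\rfloor}.\]
The gap in bounded variation is therefore $1-\lambda$, up to an exponentially small relative error. The estimate of \cite{Klo} gives $\rho\le(1-2^{-\ell'})^{1/\ell'}$ when $\lambda^{\ell'}<\frac12$.

Mosquera and Shmerkin \cite{MS} proved that the Frostman exponent of $\beta_\lambda$ tends to $1$ at a rate polynomial in $1-\lambda$. This is the best earlier bound valid for every $\lambda$ near $1$ that we know of, and Theorem \ref{theo:gap} makes the rate exponential. Like their proof, Lemma \ref{lemm:Frostman} rests on the idea of Erd\H{o}s and Kahane \cite{Erd40,Kah} that a nearly resonant frequency has at most one nearly resonant continuation to the next scale.

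\end{document}
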